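# A Short Convergence Proof for Asynchronous Incremental Stochastic Dual Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dual descent allocates network resources online, without knowing the distribution of the network state. Bedi and Rajawat proposed a version in which the nodes update the multiplier in turn, using stale stochastic subgradients. Their two convergence theorems assert dual convergence, primal near-optimality, and asymptotic feasibility. This paper derives both theorems, with the original constants, from one telescoping inequality and one short perturbation estimate. The proof needs no uniform bound on the multipliers, no stopped sequence, no separate primal recursion, and no strong duality.

**Index Terms.** Stochastic subgradient, delayed updates, incremental method, primal recovery.

## I. Introduction

Many resource constraints in a network, such as power budgets and rate requirements, need only hold on average. A standard way to enforce them is to price the resources. Each node responds to the prices and to its own random state, and the prices move according to the observed constraint violation.

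In a large network, both the prices and the reported violations may be out of date. Bedi and Rajawat [1] proposed an algorithm for this situation, in which the price vector travels around a ring. They call it asynchronous incremental stochastic subgradient descent (AIS-SD) for a general convex sum, and AIS-DD when that sum is a dual function. This paper gives a simpler proof of their convergence theorems.

### A. Contributions and organization

The proof rests on Lemma 1, which compares the iterates with an arbitrary point $\lambda$. Its bound retains the affine minorant defined by the stale subgradients, where the proof in [1] substitutes the optimal value. The one inequality can then be read in three ways.

- With $\lambda$ optimal or nearly so, it gives dual convergence and the iteration count.
- With $\lambda=0$, the minorant is the utility of the allocations reported to the ring, so these are near-optimal. Lemma 2 transfers this to the allocations actually executed.
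- Its final squared distance shows that the multiplier is $O(\sqrt T)$ in mean square, which gives feasibility.

The last two readings replace the boundedness induction and the primal error decomposition of [1, Lemmas 2 and 3]. Only convexity, conditioning, and the triangle and Cauchy–Schwarz inequalities are used. No result from the literature is invoked.

Sec. II states the problem and Sec. III the algorithm. Sec. IV proves the theorems, with the two lemmas proved in Appendices A and B. Appendix C concerns the interpretation of one constant in [1] and is not used elsewhere.

### B. Related work

To our knowledge, [1] contains the only previous proof of these two theorems. The techniques used here are individually known, and the contribution is their reduction to one inequality that serves both.

Telescoping a squared distance around a cycle comes from Nedić and Bertsekas [2] and, with noise, from Ram, Nedić and Veeravalli [3]. Charging a stale subgradient for the distance travelled since its evaluation appears in [4]–[6]. This mechanism also underlies the dual analysis in [1], so for Theorem 1 our argument shortens the same method. Zheng, Javidi and Touri [7] recently used mean-square displacement bounds for reused stochastic gradients, as we do. Their convex result assumes a central server, smoothness, and iterates bounded in mean square.

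Recovering primal values from affine minorants of a dual function is classical [8], [9]. Primal averaging for asynchronous and for stochastic dual descent is treated in [10] and [11], respectively. The closest model for our primal argument is Neely's drift-plus-penalty analysis [12], [13]. We take two ideas from it: sublinear growth of the multiplier suffices for feasibility, and Slater's condition bounds its time average. The short proof in [13] is synchronous, so the executed and reported allocations coincide there. To handle their difference we condition on an earlier iterate, a device used for Markov sampling in [3].

*Notation.* The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. Inequalities and limits of vectors are entrywise.

## II. Problem Formulation

### A. Problem statement

Node $i\in\{1,\dots,K\}$ observes a random state $h^i$ and chooses an allocation $x^i$ and a policy $p^i$. The problem is

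$$
\mathsf P:=\max_{x^i\in\mathcal X^i,\;p^i\in\mathcal P^i}\ \sum_{i=1}^K f^i(x^i)
\quad\text{s.t.}\quad
\sum_{i=1}^K\Big(u^i(x^i)+\mathbb E\,v^i(h^i,p^i(h^i))\Big)\succeq0. \tag{1}
$$

The functions $f^i:\mathbb R^n\to\mathbb R$ and the entries of $u^i:\mathbb R^n\to\mathbb R^d$ are concave. The sets $\mathcal X^i$ are convex and compact, and $\mathsf P$ is finite. No concavity is required of $v^i$.

For $\lambda\succeq0$, let $D^i(\lambda)$ be the maximum of $f^i(x)+\langle\lambda,u^i(x)+\mathbb E v^i(h^i,p(h^i))\rangle$ over $\mathcal X^i\times\mathcal P^i$. As in [1], the constraints on the policy are instantaneous, so this maximum is attained state by state. Let $x^i(\lambda)$ and $p^i_t(\lambda)$ be fixed measurable choices of maximizers for the state $h^i_t$ of slot $t$. With $g^i_t(\lambda):=u^i(x^i(\lambda))+v^i(h^i_t,p^i_t(\lambda))$, we have

$$
D^i(\lambda)=f^i(x^i(\lambda))+\langle\lambda,\mathbb E\,g^i_t(\lambda)\rangle. \tag{2}
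$$

The dual of (1) is the case $\Lambda=\mathbb R^d_+$ of

$$
\mathsf D:=\inf_{\lambda\in\Lambda}D(\lambda),\qquad D:=\sum_{i=1}^K D^i, \tag{3}
$$

and weak duality gives $\mathsf D\ge\mathsf P$. In the general form of (3), $\Lambda\subseteq\mathbb R^d$ is any nonempty closed convex set, the $D^i$ are any convex functions with $\mathsf D$ finite, and $g^i_t(\lambda)$ is a stochastic subgradient determined by $\lambda$ and $h^i_t$.

### B. Existing approaches and challenges

Delays cause two difficulties. First, a sample may be used repeatedly, so the direction of an update is correlated with the current iterate. Products of their first moments, as used in [1], then need not bound their inner product. We measure displacements in $L^2$, where Cauchy–Schwarz applies under any dependence.

Second, some allocations are reported several times and others never. The resulting loss of utility depends on the size of the multiplier. For this, [1, Lemma 2] asserts $\sup_t\mathbb E\|\lambda_t\|<\infty$, by an induction that passes from the decrease of a second moment to a bound on a first moment. Such bounds are delicate: negative drift and increments bounded in $L^2$ do not imply them in general [14]. We neither use nor claim that lemma. A bound on the time average suffices, and it follows from dual convergence.

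## III. The Algorithm

Fix $\lambda_1\in\Lambda$ and deterministic integer delays $\pi_i(t),\delta_i(t)\ge0$. Put $\tau_i(t):=\pi_i(t)+\delta_i(t)$. In slot $t\ge1$, AIS-SD sets $\lambda^0_t:=\lambda_t$ and performs the $K$ updates

$$
\lambda^i_t=P_\Lambda\big[\lambda^{i-1}_t-\epsilon_t s^i_t\big],\qquad
s^i_t:=g^i_{t-\delta_i(t)}(y^i_t),\qquad
y^i_t:=\lambda^{i-1}_{t-\tau_i(t)}. \tag{4}
$$

It then sets $\lambda_{t+1}:=\lambda^K_t$. Thus $s^i_t$ is the direction applied and $y^i_t$ is the iterate at which it was evaluated. Iterates are ordered by slot and then by node. Those with slot index $t\le0$ equal $\lambda_1$.

AIS-DD applies (4) to the dual of (1) with $\epsilon_t=\epsilon$. In slot $t$, node $i$ executes the allocation

$$
x^i_t:=x^i(\mu^i_t),\qquad \mu^i_t:=\lambda^{i-1}_{t-\pi_i(t)}.
$$

The allocation reported through $s^i_t$ is the older one, $x^i(y^i_t)$.

## IV. Convergence Results

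### A. Assumptions and preliminaries

The states $h^i_t$ are independent, and identically distributed in $t$. The assumptions are numbered as in [1], with $V$ and $L$ the largest of the per-node constants.

- **A1.** $P_\Lambda$ is the projection onto $\Lambda$, which is nonexpansive.
- **A2.** For $\lambda\in\Lambda$, the mean $G^i(\lambda):=\mathbb E g^i_t(\lambda)$ is a subgradient of $D^i$ at $\lambda$.
- **A3.** For $\lambda\in\Lambda$, $\mathbb E\|g^i_t(\lambda)\|^2\le V^2$.
- **A4.** $\tau_i(t)\le\tau$ for all $i$ and $t$, where $\tau$ is an integer.
- **A5.** The states are non-atomic. This assumption will not be needed.
- **A6.** Problem (1) has a strictly feasible point $(\tilde x^i,\tilde p^i)_{i=1}^K$.
- **A7.** Each $G^i=\nabla D^i$ is $L$-Lipschitz on $\Lambda$.

Three immediate consequences of (A1)–(A3) will be used.

*Tangents.* Since $\|G^i\|\le V$, each $D^i$ is $V$-Lipschitz on $\Lambda$. In terms of the intercept $F^i(\nu):=D^i(\nu)-\langle\nu,G^i(\nu)\rangle$, the subgradient inequality reads

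$$
F^i(\nu)+\langle\lambda,G^i(\nu)\rangle\le D^i(\lambda)\qquad(\lambda,\nu\in\Lambda), \tag{5}
$$

with equality when $\nu=\lambda$. For the dual of (1), identity (2) says that the intercept is the utility: $F^i(\nu)=f^i(x^i(\nu))$.

*Sampling.* Let $\mathcal F$ be generated by the iterates up to and including $y^i_t$. These depend only on states preceding $h^i_{t-\tau_i(t)}$, so

$$
\mathbb E[s^i_t\mid\mathcal F]=G^i(y^i_t),\qquad \mathbb E\big[\|s^i_t\|^2\mid\mathcal F\big]\le V^2. \tag{6}
$$

The same holds with $g^i_{t-\tau_i(t)}(y^i_t)$ in place of $s^i_t$. Independence is used nowhere else.

*Displacement.* An update moves the iterate by at most $\epsilon_t\|s^i_t\|$. Suppose two iterates $z,z'$ are at most $m$ updates apart, and these updates have step sizes at most $\alpha$. Then (6) and the triangle inequality give

$$
\|z-z'\|_{L^2}\le m\alpha V. \tag{7}
$$

In particular, every iterate is square integrable.

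### B. Convergence of the AIS-SD algorithm

Put $C(\tau):=(1+4\tau)K^2V^2$. This equals the constant $KV^2+K(K-1)V^2+4\tau K^2V^2$ of [1, Theorem 1].

**Theorem 1.** *Under (A1)–(A4), the iterates (4) satisfy the following.*

*(a) If $\epsilon_t>0$, $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$, then*

$$
\liminf_{t\to\infty}\mathbb E D(\lambda_t)=\mathsf D.
$$

*(b) Let $\epsilon_t=\epsilon>0$ and $\eta>0$, and let $\lambda^\star$ be a minimizer with $\|\lambda_1-\lambda^\star\|\le B_0$. For every positive integer $T\ge B_0^2/(\epsilon\eta)$,*

$$
\min_{1\le t\le T}\mathbb E D(\lambda_t)\le\mathsf D+\frac{\epsilon C(\tau)+\eta}{2}.
$$

The iterate $\lambda_T$ is available after $T-1$ cycles. The accuracy in (b) is therefore reached within $B_0^2/(\epsilon\eta)$ cycles, which is the iteration bound of [1]. Part (a) requires neither monotone step sizes nor a minimizer, both of which the proof in [1] uses.

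To state the main lemma, let $\hat\epsilon_t$ be the largest step size used in slots $t-\tau,\dots,t$, and define

$$
\ell_t(\lambda):=\sum_{i=1}^K\mathbb E\big[F^i(y^i_t)+\langle\lambda,G^i(y^i_t)\rangle\big].
$$

By (5), $\ell_t\le D$ on $\Lambda$. The following is proved in Appendix A.

**Lemma 1.** *Under (A1)–(A4), for every $\lambda\in\Lambda$ and $T\ge1$,*

$$
\mathbb E\|\lambda_{T+1}-\lambda\|^2+2\sum_{t=1}^T\epsilon_t\big(\mathbb E D(\lambda_t)-\ell_t(\lambda)\big)
\le\|\lambda_1-\lambda\|^2+C(\tau)\sum_{t=1}^T\hat\epsilon_t^{\,2}. \tag{8}
$$

*Proof of Theorem 1.* (a) Always $\mathbb ED(\lambda_t)\ge\mathsf D$. If the lower limit exceeded $\mathsf D$, it would exceed $D(\lambda)$ for some $\lambda\in\Lambda$. Since $\ell_t(\lambda)\le D(\lambda)$ and $\sum_t\epsilon_t=\infty$, the left side of (8) would tend to infinity. But the right side is bounded, because $\sum_t\hat\epsilon_t^{\,2}\le(\tau+1)\sum_t\epsilon_t^2$.

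(b) Dividing (8) by $2\epsilon T$ and using $\ell_t\le D$ gives, for every $\lambda\in\Lambda$,

$$
\frac1T\sum_{t=1}^T\mathbb ED(\lambda_t)\le D(\lambda)+\frac{\epsilon C(\tau)}2+\frac{\|\lambda_1-\lambda\|^2}{2\epsilon T}. \tag{9}
$$

Take $\lambda=\lambda^\star$ and bound the minimum by the average. ∎

### C. Primal near optimality and feasibility

Now consider AIS-DD, and let $\bar x^i_T:=\frac1T\sum_{t=1}^Tx^i_t$. Under (A6), evaluating the Lagrangian at the strictly feasible point gives

$$
D(\lambda)\ge\tilde f+\sigma\|\lambda\|\qquad(\lambda\succeq0), \tag{10}
$$

where $\tilde f:=\sum_if^i(\tilde x^i)$ and $\sigma>0$ may be taken to be the smallest constraint slack. For any $\sigma>0$ satisfying (10), define

$$
B:=\frac{\mathsf D-\tilde f+\epsilon C(\tau)/2}{\sigma}+\Big(2\tau+\frac12\Big)\epsilon KV. \tag{11}
$$

**Theorem 2.** *Under (A1)–(A4), AIS-DD with any step size $\epsilon>0$ has the following properties.*

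*A. (Near-optimality.) If (A6) and (A7) also hold, then*

$$
\liminf_{T\to\infty}\sum_{i=1}^K\mathbb Ef^i(\bar x^i_T)\ge\mathsf P-\epsilon(C_3+\tau C_4), \tag{12}
$$

*where $C_3=K^2V^2/2$ and $C_4=K^2BLV+2K^2V^2$.*

*B. (Asymptotic feasibility.)*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^K\mathbb E\,g^i_{t-\tau_i(t)}\big(\lambda^{i-1}_{t-\tau_i(t)}\big)\succeq0. \tag{13}
$$

This contains [1, Theorem 2], constants included. For $\tau=0$ the value of $B$ plays no role. For $\tau\ge1$, the value assigned to $B$ in [1, Appendix B] is at least

$$
\frac{\mathsf D-\tilde f+4\epsilon\tau K^2V^2}{\sigma}+\epsilon KV,
$$

where $\sigma$ is the ratio written $C/\theta$ there. This exceeds (11) by $(2\tau-\frac12)\epsilon KV(KV/\sigma-1)$. The excess is nonnegative, since (10) and the $KV$-Lipschitz continuity of $D$ force $\sigma\le KV$.

Assumption (A7) enters only through the next lemma, which compares reported and executed allocations. It is proved in Appendix B.

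**Lemma 2.** *Under (A1)–(A4) and (A7), with constant step size $\epsilon$,*

$$
\sum_{i=1}^K\mathbb E\big[F^i(y^i_t)-F^i(\mu^i_t)\big]\le\epsilon\tau K^2LV\Big(\mathbb E\|\lambda_{t-2\tau}\|+\big(2\tau+\tfrac12\big)\epsilon KV\Big).
$$

*Proof of Theorem 2.* A. Put $\lambda=0$ in (8). Since $D(\lambda_t)\ge\mathsf P$,

$$
\frac1T\sum_{t=1}^T\sum_{i=1}^K\mathbb EF^i(y^i_t)\ge\mathsf P-\frac{\epsilon C(\tau)}2-\frac{\|\lambda_1\|^2}{2\epsilon T}. \tag{14}
$$

Next, combine (9) with (10), let $T\to\infty$, and take the infimum over $\lambda$. This gives

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\lambda_t\|\le\frac{\mathsf D-\tilde f+\epsilon C(\tau)/2}{\sigma},
$$

and the same bound holds with the index shifted by $2\tau$. By Lemma 2 and (11), replacing $y^i_t$ by $\mu^i_t$ in (14) therefore costs at most $\epsilon\tau K^2BLV$ in the limit. Concavity gives $f^i(\bar x^i_T)\ge\frac1T\sum_tF^i(\mu^i_t)$. Since $C(\tau)/2+\tau K^2BLV=C_3+\tau C_4$, this proves (12).

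B. Put $\lambda=0$ in (8) again and keep its first term. Since $\ell_t(0)\le D(0)$,

$$
\mathbb E\|\lambda_{T+1}\|^2\le\|\lambda_1\|^2+T\big(2\epsilon(D(0)-\mathsf D)+\epsilon^2C(\tau)\big)=O(T).
$$

Projection onto the orthant decreases no entry, so $\epsilon s^i_t\succeq\lambda^{i-1}_t-\lambda^i_t$. Summing gives

$$
\frac1T\sum_{t=1}^T\sum_{i=1}^K\mathbb Es^i_t\succeq\frac{\lambda_1-\mathbb E\lambda_{T+1}}{\epsilon T}=O(T^{-1/2}).
$$

By (6), both $\mathbb Es^i_t$ and the summand in (13) equal $\mathbb EG^i(y^i_t)$. This proves (13). ∎

## V. Conclusion

The dual convergence, primal near-optimality and feasibility guarantees of [1] all come from inequality (8). Smoothness and Slater's condition are needed only to pass from reported to executed allocations. Even for that step, a time-averaged bound on the multiplier is enough.

## Appendix A: Proof of Lemma 1

Fix $t$ and $i$, and write $z=\lambda^{i-1}_t$, $y=y^i_t$ and $s=s^i_t$. The iterate $y$ is at most $\tau K$ updates from $z$ and at most $\tau K+i-1$ updates from $\lambda_t$. All these updates lie in slots $t-\tau,\dots,t$. The Lipschitz bound on $D^i$ and Cauchy–Schwarz, followed by (6) and (7), give

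$$
\begin{aligned}
\mathbb E\big[D^i(\lambda_t)+\langle s,\lambda-z\rangle\big]
&\le\mathbb E\big[D^i(y)+\langle s,\lambda-y\rangle\big]+V\|\lambda_t-y\|_{L^2}+V\|z-y\|_{L^2}\\
&\le\mathbb E\big[F^i(y)+\langle\lambda,G^i(y)\rangle\big]+(2\tau K+i-1)\hat\epsilon_tV^2 .
\end{aligned}
$$

By nonexpansiveness and this bound,

$$
\begin{aligned}
\mathbb E\|\lambda^i_t-\lambda\|^2-\mathbb E\|\lambda^{i-1}_t-\lambda\|^2
&\le2\epsilon_t\mathbb E\langle s,\lambda-z\rangle+\epsilon_t^2V^2\\
&\le2\epsilon_t\mathbb E\big[F^i(y)+\langle\lambda,G^i(y)\rangle-D^i(\lambda_t)\big]+(4\tau K+2i-1)\hat\epsilon_t^{\,2}V^2 .
\end{aligned}
$$

Sum over $i\le K$ and $t\le T$. The left side telescopes, and $\sum_{i=1}^K(4\tau K+2i-1)V^2=C(\tau)$. ∎

## Appendix B: Proof of Lemma 2

For $y,\mu\in\Lambda$, inequality (5), its equality case, and (A7) give

$$
F^i(y)-F^i(\mu)\le\langle\mu,G^i(\mu)-G^i(y)\rangle\le L\|\mu\|\,\|\mu-y\|. \tag{15}
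$$

Suppose a direction $s$ was evaluated at an iterate no earlier than an iterate $w$. Then (6) gives $\mathbb E[\|w\|\|s\|]\le V\mathbb E\|w\|$. Hence, for any iterate $z$ at most $m$ updates from $w$,

$$
\mathbb E\big[\|z\|\|s\|\big]\le\mathbb E\big[\|w\|\|s\|\big]+\|z-w\|_{L^2}\|s\|_{L^2}\le V\big(\mathbb E\|w\|+m\epsilon V\big). \tag{16}
$$

Take $y=y^i_t$ and $\mu=\mu^i_t$ in (15). Then $\|\mu-y\|\le\epsilon\sum\|s\|$, where the sum runs over the at most $\tau K$ directions applied between them. Each is applied in slot $t-\tau$ or later, so it was evaluated no earlier than $w=\lambda_{t-2\tau}$. Applying (16) with $z=\mu$ and $m=2\tau K+i-1$ gives

$$
\mathbb E\big[F^i(y^i_t)-F^i(\mu^i_t)\big]\le\epsilon\tau KLV\big(\mathbb E\|\lambda_{t-2\tau}\|+(2\tau K+i-1)\epsilon V\big).
$$

Sum over $i$, using $\sum_i(i-1)\le K^2/2$. ∎

## Appendix C: Other Values of $B$

The symbol $B$ in [1, Theorem 2] could also be read as an arbitrary number with $\mathbb E\|\lambda_t\|\le B$ for all $t$, rather than the value constructed there. We show that (12) holds for every such number as well. We may assume $\tau\ge1$. Put $\rho:=(\tau+\frac12)\epsilon KV$.

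*Case $B\le\rho$.* In the order of the iterates, $\mu=\mu^i_t$ lies between $\lambda_t$ and $w$, where $w=\lambda_{t-\tau}$ if $\pi_i(t)\ge1$ and $w=\lambda_{t+\tau}$ otherwise. We have

$$
F^i(\mu)\ge D^i(\mu)-V\|\mu\|\ge D^i(\lambda_t)-V\big(\|\lambda_t-\mu\|+\|\mu-w\|+\|w\|\big).
$$

By (7), $\sum_i\mathbb EF^i(\mu^i_t)\ge\mathsf P-KV(\tau\epsilon KV+\rho)=\mathsf P-\epsilon C(\tau)/2$. Concavity now gives (12).

*Case $B>\rho$.* Fix $i$, list all the iterates in order as $z_1=\lambda_1,z_2,\dots$, and put $\phi_n:=\mathbb EF^i(z_n)$. This sequence is bounded, because $f^i$ is bounded on $\mathcal X^i$. Each update lies between $y^i_t$ and $\mu^i_t$ for at most $\tau$ values of $t$. Using $a^+=(|a|+a)/2$, we get

$$
\sum_{t=1}^T\mathbb E\big[F^i(y^i_t)-F^i(\mu^i_t)\big]\le\tau\sum_{n=1}^{KT}(\phi_n-\phi_{n+1})^+=\frac\tau2\sum_{n=1}^{KT}|\phi_{n+1}-\phi_n|+O(1). \tag{17}
$$

Applying (15) along finer and finer subdivisions of a segment $[a,b]$ gives

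$$
|F^i(a)-F^i(b)|\le L\|a-b\|\int_0^1\|a+r(b-a)\|\,dr\le\tfrac L2\big(\|a\|+\|b\|\big)\|a-b\|.
$$

If update $n$ is made by node $j$ in slot $t$, this and (16) with $w=\lambda_{t-\tau}$ yield

$$
|\phi_{n+1}-\phi_n|\le\epsilon LV\big(B+(\tau K+j-\tfrac12)\epsilon V\big).
$$

Summed over $j$, the right side is $\epsilon KLV(B+\rho)\le2\epsilon KBLV$. So (17), summed over $i$, is at most $T\epsilon\tau K^2BLV+O(1)$. Together with (14) and concavity, this gives (12). ∎
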